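# Forward- and Backward-Order Adaptive Entropy Coders and Evaluation of Their Numbers of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymmetric Numeral Systems (ANS) encode a sequence in backward order with one integer variable, whereas arithmetic codes encode it in forward order with two. This paper evaluates how much of this saving is due to the order. We consider finite-state encoders that receive a conditional distribution with each symbol. They must work for all sources on a fixed alphabet of $m$ letters whose conditional probabilities are bounded away from zero. To attain an average redundancy of $R$ bits per symbol, backward encoders need $R^{-1/2+o(1)}$ states, and tabled ANS attains this number. For every $m\ge3$, the minimum for forward encoders is $R^{-\kappa_m/2+o(1)}$, where
$$\kappa_m=\frac{(m-1)^2}{m\log_2 m}\sum_{j\ge1}h(m^{-j})\in(1,2)$$
and $h$ is the binary entropy function. For $m=2$ we prove lower and upper bounds of the same form, with constants $3/2$ and $\kappa_2<1.579$. Thus no forward encoder is asymptotically as small as ANS in this setting, but arithmetic coding is not the smallest forward encoder either.

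## 1 Introduction

An arithmetic encoder [3] reads a data sequence $s^T=s_1s_2\cdots s_T$ in the order in which it will be decoded, and it keeps an interval, i.e., two integer variables. Duda's ANS [2] reads the sequence in the opposite order and keeps one variable. Yamamoto and Iwata [1] attribute this difference to the order: a forward encoder has not seen the rest of the sequence, so it reserves an interval for all continuations. The reversal is inconvenient when the probabilities are adaptive, because they must first be computed in a forward pass [1, Section 6]. It is therefore natural to ask whether one variable can suffice in forward order, and if not, whether two are necessary.

Previous analyses do not answer these questions. Duda argued that tabled ANS (tANS) with $N$ states loses $O(1/N^2)$ bits per symbol on an i.i.d. source [2]. Bounds of order $1/N$ are proved in [5][6], and tables of optimal discrepancy are constructed in [7]. An arithmetic encoder on a grid of $N$ points has about $N^2$ states [4], and it loses $O(1/N^2)$ when the probabilities are bounded away from zero. For general encoders, there are Kraft inequalities [9][10] and lower bounds on redundancy in terms of delay [8]. To our knowledge, no earlier result separates the two orders or improves the exponent of arithmetic coding for adaptive probabilities.

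In this paper, we show that the answer to both questions is no for encoders that must accept arbitrary adaptive probabilities bounded away from zero. Take the number of bits in the state of an optimal backward encoder as the unit. As the redundancy tends to zero, an optimal forward encoder of the same redundancy needs the following amount of memory. Arithmetic coding uses 2 units.

| alphabet size $m$ | 2 | 3 | 4 | 256 |
|---|---|---|---|---|
| forward memory | between $1.5$ and $1.579$ | $\kappa_3\approx1.522$ | $\kappa_4\approx1.482$ | $\kappa_{256}\approx1.179$ |

The proofs build on several earlier ideas. Shayevitz, Meron, Feder and Zamir [8] represent sequential encoders by nested sets and express their redundancy through local divergences. Kane and Tao [11] sharply bound how often a member of a set family can be a disjoint union of other members, and our Lemma 6 is a multilevel entropy counterpart of their bound. Our forward code uses random subset sums as a hash function, as in [12].

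We state the result in Section 2. We treat tANS with adaptive probabilities in Section 3, a new forward code in Section 4, and lower bounds for all encoders in Section 5.

We fix $\mathcal S=\{0,\dots,m-1\}$ with $m\ge2$ and a number $0<\rho<1/m$. Implied constants depend only on $m$ and $\rho$ unless stated otherwise. Let $\mathcal P$ be the set of distributions $p$ on $\mathcal S$ with $p(s)\ge\rho$ for all $s$. A *source* is an arbitrary family $(p_v)_{v\in\mathcal S^*}$ in $\mathcal P$. It generates $s_t$ according to $p_t:=p_{s^{t-1}}$, and $H_T$ denotes the entropy of $s^T$. We write $\lg=\log_2$ and $D(p\|r)=\sum_sp(s)\lg(p(s)/r(s))$, also when $\sum_sr(s)<1$. The symbol $|\cdot|$ stands for cardinality, word length, or the total length of a union of intervals.

## 2 Finite-state encoders

An *encoder* has $K$ states, one of which is initial. In state $x$, it receives a pair $(p,s)\in\mathcal P\times\mathcal S$, outputs a binary word $b(x,p,s)$, possibly empty, and moves to state $f(x,p,s)$. After the last pair, it outputs a terminal word determined by its state. These functions are arbitrary. The memory that supplies the pairs is not counted.

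A *forward* encoder receives $(p_t,s_t)$ for $t=1,\dots,T$, and a *backward* encoder receives them for $t=T,\dots,1$. The encoder is *lossless* if, for every source and every $T$, distinct sequences $s^T$ have distinct codewords. No restriction is placed on the decoder. If $l(s^T)$ is the codeword length, the *redundancy* is
$$\limsup_{T\to\infty}\ \sup_{\text{sources}}\ \frac{\mathrm E[l(s^T)]-H_T}{T}.$$
Let $K_{\rm F}(R)$ and $K_{\rm B}(R)$ be the least numbers of states of lossless forward and backward encoders with redundancy at most $R$.

**Theorem.** *Put $L=\frac12\lg(1/R)$. For fixed $m$ and $\rho$, as $R\to0$,*
$$L-O(\lg L)\le\lg K_{\rm B}(R)\le L+O(1),\tag{1}$$
$$\lg K_{\rm F}(R)\le\kappa_mL+O(L^{2/3}\lg L),\tag{2}$$
$$\lg K_{\rm F}(R)\ge\kappa L-O(\sqrt L),\tag{3}$$
*where $\kappa=\kappa_m$ for $m\ge3$ and $\kappa=3/2$ for $m=2$.*

Put $\gamma=m\lg m/(m-1)^2=\sum_{j\ge1}m^{-j}\lg m^j$, so that $\kappa_m\gamma=\sum_{j\ge1}h(m^{-j})$. We have $1<\kappa_m<2$ because $a\lg(1/a)<h(a)\le2a\lg(1/a)$ for $0<a\le1/2$, with equality only at $a=1/2$.

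Both upper bounds use the following standard relations. If a distribution $r_t$ is determined by the source and $s^{t-1}$, then
$$\mathrm E\sum_{t=1}^T\lg\frac1{r_t(s_t)}=H_T+\sum_{t=1}^T\mathrm E\,D(p_t\|r_t),\qquad D(p\|r)\le(\lg e)\sum_s\frac{(p(s)-r(s))^2}{r(s)}.\tag{4}$$

## 3 tANS with adaptive probabilities

### 3.1 Encoding and decoding procedures of tANS [1][2]

Let $N$ be a large power of two.

**A. Definition of encoding function.** For $p\in\mathcal P$, choose integers $N_s$ with $\sum_sN_s=N$ and $|N_s-Np(s)|\le1$. Sort the pairs $(s,y)$, $N_s\le y<2N_s$, in nondecreasing order of $y/N_s$. Number them $N,\dots,2N-1$, and let $C_p(s,y)$ be the number given to $(s,y)$.

**B. Encoding algorithm.** Set $x_T=N$. For $t=T,\dots,1$, output the lowest $k_t=\lfloor\lg(x_t/N_{s_t})\rfloor$ bits of $x_t$ and set $x_{t-1}=C_{p_t}(s_t,\lfloor x_t/2^{k_t}\rfloor)$. Finally, output $x_0$ in $\lg N$ bits.

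**C. Decoding algorithm.** Parse the codeword from its end, starting with $x_0$. For $t=1,\dots,T$, obtain $(s_t,y)=C_{p_t}^{-1}(x_{t-1})$. Then append the next $k_t=\lg N-\lfloor\lg y\rfloor$ bits to $y$ to recover $x_t$.

The decoder knows $p_t$ from $s^{t-1}$, so the code is lossless.

### 3.2 Average code length of tANS

For an adaptive source, $x_t$ may depend on $s_t$, so (4) cannot be applied directly. We compare $x_t$ with a variable computed in forward order.

For a given $p$ and $N\le X<2N$, put $Y_s(X)=N_s+|\{y:C_p(s,y)<X\}|$. Then $\sum_sY_s(X)=X$. If $\theta$ is the sorting key of the pair numbered $X$, then $\theta N_s\le Y_s(X)\le\theta N_s+1$ for every $s$. Hence $Y_s(X)/X=p(s)+O(1/N)$.

Set $X_0=N$. Using the table of $p_t$, define
$$r_t(s)=\frac{Y_s(X_{t-1})}{X_{t-1}},\qquad Y=Y_{s_t}(X_{t-1}),\qquad X_t=2^{k'_t}Y,$$
where the integer $k'_t$ is chosen so that $N\le X_t<2N$. Let $\chi_t$ be the indicator of $x_t\ge X_t$.

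Since $C_p(s,\cdot)$ is increasing, $x_{t-1}\ge X_{t-1}$ holds exactly when $x_t\ge2^{k_t}Y$. Both $x_t/(2^{k_t}Y)$ and $x_t/(2^{k'_t}Y)$ lie in $[1/2,2)$. Therefore
$$\chi_{t-1}=1+\lfloor\lg(x_t/Y)\rfloor-k_t,\qquad\chi_t=1+\lfloor\lg(x_t/Y)\rfloor-k'_t.$$
Thus $k_t-k'_t=\chi_t-\chi_{t-1}$. Summing over $t$ and using $\chi_0=1$, we obtain
$$l(s^T)\le\lg N+\sum_tk'_t\le\lg N+1+\sum_t\lg\frac1{r_t(s_t)}.$$
By (4), the redundancy is $O(1/N^2)$. This proves the upper bound in (1).

## 4 A forward code based on subset sums

Like an arithmetic code, the new code repeatedly divides a set $A\subset[0,1)$ among the $m$ symbols, with a relative precision that we write as $1/q$. However, it cuts intervals only at points that have short descriptions. It obtains the fine adjustment by choosing which of many tiny intervals, called *atoms*, go to each symbol.

One block of $n$ atoms is opened at each step. After $j$ steps, about $n/m^j$ of its atoms remain in $A$. Remembering them costs about $nh(m^{-j})$ bits, and dividing them again offers about $(n/m^j)\lg m$ bits of choice. The total choice is $(m-1)\gamma n$ bits, which is enough to adjust $m-1$ lengths when $\lg q\approx\gamma n$. The total memory is then about $\kappa_m\lg q$ bits.

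Let $n$ be large and $M=\lceil\lg n\rceil$. Let $q$ be a prime with
$$\gamma n+n^{2/3}\le\lg q\le\gamma n+n^{2/3}+2.$$

### 4.1 Choice of the atom lengths

We use integer weights $\omega(i,a)\in[q,2q)$, arranged in rows $0\le i<M$ and columns $1\le a\le n$.

A *stock* consists of integers $0\le i<M$ and $0\le\alpha\le n$ and a set $Y$ of array positions. For each $0\le j<M$, the set $Y$ must have $\lfloor n/m^j\rfloor$ or $\lceil n/m^j\rceil$ elements in row $(i-j)\bmod M$. The *size* of an element is its weight in rows $0,\dots,i$, and $2^\alpha$ times its weight in the other rows.

A *division* is an ordered partition $\Pi=(Y_s)_{s\in\mathcal S}$ of $Y$ such that the numbers of elements the parts receive from any one row differ by at most one. For $1\le c<m$, let $\sigma_c(\Pi)$ be the total size of $Y_0\cup\dots\cup Y_{c-1}$, and put $\sigma=(\sigma_1,\dots,\sigma_{m-1})$. A *box* is a product of $m-1$ intervals of integers.

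**Lemma 1.** *For large $n$, there are weights and a set $\mathcal D\subset\mathbb F_q$ with $|\mathcal D|\le2^{O(n^{2/3})}$ that have the following property. Take any stock, any $\beta\in\mathbb Z^{m-1}$, and any box that contains $\sigma(\Pi)$ for at least a fraction $1/n$ of the divisions. Then some division has $\sigma(\Pi)$ in the box and $(\beta_c-\sigma_c(\Pi))\bmod q\in\mathcal D$ for all $c$.*

*Proof.* Choose the weights independently and uniformly. For a fixed stock, the sizes are independent and uniform modulo $q$. We first show that few divisions can share one value of $\sigma\bmod q$. Put $k=\lceil\sqrt n\rceil$.

Let $V\subset\mathbb F_q^Y$ be a subspace of dimension at most $k+m$ that contains the all-one vector. We count the divisions whose indicator vectors $1_{Y_s}$, when added to $V$, raise its dimension by exactly $r$, where $1\le r<m$.

For such a division, the space $\mathcal C=\{c\in\mathbb F_q^m:\sum_sc_s1_{Y_s}\in V\}$ has dimension $m-r$. Call $s$ and $s'$ equivalent if $c_s=c_{s'}$ for all $c\in\mathcal C$. There are at least $m-r$ classes, so their sizes $m_i$ satisfy $\sum_i(m_i-1)\le r$.

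Merging equivalent parts gives a coarser partition of $Y$. Let $V'$ consist of the vectors in $V$ that are constant on each merged part. By the definition of equivalence, $V'$ separates distinct merged parts, so it determines the coarser partition. Moreover, $V'$ is cut out of $V$ by at most $k+m$ equations of the form $v_a=v_{a'}$. Hence there are $n^{O(k)}$ possibilities for the merged parts and their classes.

Each $Y_s$ has at most $n/(m-1)+M$ elements. By convexity, $m_i\lg m_i\le(m_i-1)\frac{m\lg m}{m-1}$. The logarithm of the number of ways to undo the merging is therefore at most
$$\Big(\frac n{m-1}+M\Big)\sum_im_i\lg m_i\le r\gamma n+O(M).$$
So the required count is at most
$$2^{r\gamma n+O(\sqrt n\lg n)}\le\big(q\,2^{-n^{2/3}/2}\big)^r.\tag{5}$$

Suppose that the indicator vectors of the divisions with one value of $\sigma\bmod q$ span a space of dimension at least $k+m$. Among these divisions we can choose $\Pi_0,\Pi_1,\dots$ so that each $\Pi_i$, $i\ge1$, raises the dimension by some $r_i\ge1$, stopping as soon as $\sum r_i\ge k$. A fixed sequence of this kind has a common value of $\sigma\bmod q$ with probability at most $q^{-\sum r_i}$. By (5), the supposed event has probability at most
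$$m^{|Y|}\,2^{k+m}\,2^{-kn^{2/3}/2}=2^{-\Omega(n^{7/6})}.$$
There are only $2^{O(n\lg n)}$ stocks, so we can fix weights for which it never occurs. A space of dimension $d$ contains at most $2^d$ zero-one vectors, because some $d$ coordinates determine the rest (cf. [13]). Hence at most $2^{m(k+m)}$ divisions share a value of $\sigma\bmod q$.

Since $|Y|\ge nm/(m-1)-M-2$, the number of divisions is at least
$$m^{|Y|}(n+1)^{-mM}\ge2^{(m-1)\gamma n-O(\lg^2n)}.$$
For any stock, $\beta$ and box as in the statement, the divisions in the box therefore give vectors $\beta-\sigma(\Pi)$ covering a fraction at least $2^{-mn^{2/3}}$ of $\mathbb F_q^{m-1}$.

All sums are at most $2^{O(n)}$, so only $2^{O(n\lg n)}$ subsets of $\mathbb F_q^{m-1}$ arise in this way. A random sample of $\lceil n^22^{mn^{2/3}}\rceil$ vectors misses any one of them with probability at most $e^{-n^2}$. Fix a sample that meets them all, and let $\mathcal D$ be the set of its coordinates. ∎

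### 4.2 Encoding and decoding procedures

**A. Definition of the data structure.** The set $A$ is the disjoint union of some atoms and a *list* $B$. The list is a sequence of half-open intervals called *pieces*, which need not be in their natural order and are never merged. The place between two consecutive pieces is a *junction*.

Time is divided into *epochs* of $M$ symbols. Let $A_k$ and $B_k$ be the values of $A$ and $B$ at the beginning of epoch $k$, and let $P_k$ be a longest piece of $B_k$. Let $g_k$ be the largest power of two not exceeding $|A_k|/(10(M+2))$. Put
$$\ell=\sum_{v\in\mathcal S^*,\,|v|<M}\ \sum_a\omega(|v|,a),\qquad w=\lceil\sqrt n+\lg\ell\rceil,\qquad u_k=2^{-w}g_k.$$
The *grid intervals* of epoch $k$ are $[ag_k,(a+1)g_k)$, $a\in\mathbb Z$. Its *marks* are the points $ag_k+du_k$, where $d$ is an integer with $0\le d<2^w$ and $d\bmod q\in\mathcal D$. Since $\ell\le qn^{O(1)}$, each grid interval contains at most $2^{O(n^{2/3})}$ marks.

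Epoch $k\ge1$ is *plain* if $B_k$ is a single piece contained in a grid interval of epoch $k-1$. Epoch $k$ is *clean* if $k=0$ or if epochs $k-4,\dots,k$ are all plain. Put $k_{\max}=15\lceil\lg q\rceil$. Objects with a negative epoch number are omitted below.

**B. Encoding algorithm.**

a. Set $A=B=[0,1)$ and $k=0$.

b. If none of the last $k_{\max}$ epochs, including the present one, is clean, then *restart*. That is, replace $A$ and $B$ by a dyadic interval of length $g_k$ in $P_k$, and renumber the present epoch as $0$.

c. Let $I_k$ be the smallest dyadic interval containing $\bar A_k=B_k\cup\Delta_{k-1}\cup\Delta_{k-2}$, where the intervals $\Delta_j$ are defined in d. Output the bits that complete the binary address of $I_k$.

d. Choose $c_k\in g_k\mathbb Z$ with $[c_k-g_k,c_k+2g_k)\subset P_k$, and put $\Delta_k=[c_k,c_k+\ell u_k)$. Cut $\Delta_k$, in a fixed order, into atoms $(v,a)$ of length $\omega(|v|,a)u_k$, where $|v|<M$. The atoms with the same $v$ form *block* $v$. Remove $\Delta_k$ from the list. In its place, insert as pieces the atoms of $\Delta_{k-2}$ that are still in $A$. This step does not change the set $A$.

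e. Repeat the following $M$ times, then increase $k$ and return to b. Let $v$ be the word read so far in this epoch, and let $p$ be the current distribution. *Open* block $v$ of $\Delta_k$, and divide $A$ into sets $A^{(s)}$, $s\in\mathcal S$, by these rules.

- Unopened blocks whose index begins with $vs$ go to $A^{(s)}$.
- For each of the $M$ most recently opened blocks, its remaining atoms are shared among the $A^{(s)}$ in numbers differing by at most one.
- Atoms of older blocks go to $A^{(0)}$.
- The list is cut at $m-1$ marks of epoch $k$ into $m$ consecutive sublists, one for each $s$.

Choose the shares and cuts to minimize $\max_s|r(s)-p(s)|$, where $r(s)=|A^{(s)}|/|A|$. Then replace $A$ by $A^{(s_t)}$.

f. After the last symbol, complete the output to the address of a dyadic interval of length $u_k$ in $A$.

All choices are made by fixed rules in the coordinates in which $I_k=[0,1)$. The sets $\bar A_k$ are nested and contain $A$, so steps c and f only append bits.

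**C. Decoding algorithm.** The codeword specifies a dyadic interval. The decoder simulates the encoder, and at each step it outputs the symbol $s$ whose set $A^{(s)}$ contains this interval. Since the sets $A^{(s)}$ are disjoint, the code is lossless.

**Lemma 2.** *For large $n$, the algorithm is well defined and has the following properties.*

1. *We have $\max_s|r(s)-p(s)|=o(1)$ in epoch $0$, and $\max_s|r(s)-p(s)|\le1/q$ in all other epochs.*
2. *We have $n^{-O(1)}g_k\le|A_{k+1}|<g_k$. At all times, the atoms outside the list have total length $o(|A|)$.*
3. *If $B_k$ has junctions, they were all created in a single epoch $k^*<k$. The list $B_k$ has at most $M+2$ pieces.*

*Proof.* We use induction over the steps. By property 1, each step multiplies $|A|$ by a factor in $[\rho/2,1-\rho/2]$. This gives the bounds on $|A_{k+1}|$. The rest of property 2 follows from $|\Delta_j|\le2^{-\sqrt n}g_j$.

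A block that has been shared $j$ times has $\lfloor n/m^j\rfloor$ or $\lceil n/m^j\rceil$ atoms left, and hence at most one when $j=M$. So step d inserts at most $M$ pieces and creates at most $M+1$ junctions. Along the list, these junctions are at distance at least $g_k>|B_{k+1}|$ from all older ones. This proves property 3. In particular, $|P_k|\ge|A_k|/(2(M+2))\ge5g_k$, so steps b and d are possible.

In epoch $0$ the list has at most two pieces, and consecutive marks are at most $2qu_0=o(|A|)$ apart. This gives property 1 in that epoch.

Let $k\ge1$. All endpoints are multiples of $u_k$. Measured in this unit, the remaining atoms of the $M$ most recent blocks form a stock with $i=|v|$ and $2^\alpha=g_{k-1}/g_k$. Choose integers $N_s$ with sum $|A|/u_k$ and $\big|N_s-p(s)|A|/u_k\big|\le1$.

For a division $\Pi$, we obtain $|A^{(s)}|=N_su_k$ for all $s$ by placing the $c$-th cut at distance $(t_c-\sigma_c(\Pi))u_k$ along the list. Here the integers $t_c$ do not depend on $\Pi$. By property 2, these positions are increasing and lie inside the list.

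The pieces and the grid intervals divide the list into $O(M)$ segments. Prescribing a segment for every cut confines $\sigma(\Pi)$ to a box. There are $O(M^{m-1})\le n$ such boxes, so one of them receives a fraction at least $1/n$ of the divisions. In that box the $c$-th cut is the point $a_cg_k+(\beta_c-\sigma_c(\Pi))u_k$, where $a_c$ and $\beta_c$ are fixed integers and $0\le\beta_c-\sigma_c(\Pi)<2^w$.

Lemma 1 now supplies a division for which all cuts are marks. Its error is at most $u_k/|A|$. This is at most $1/q$, because $A$ contains an atom of length at least $qu_k$. ∎

### 4.3 Average code length

After step d, the list contains $O(M)$ junctions and multiples of $g_k$. Each of them is interior to at most one of the $m$ sublists in step e. It therefore remains interior throughout the epoch with probability at most $(1-\rho)^M$.

Hence, whatever the past, the next epoch is plain with probability at least $1-O(M)(1-\rho)^M\ge9/10$. Five consecutive epochs all pass this test with conditional probability at least $1/2$. A restart therefore occurs at any given epoch with probability at most $2^{-k_{\max}/5}\le q^{-3}$.

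The codeword has length $\lg(1/|A|)+O(n)$, where $A$ is the final set. Each restart adds $O(\lg M)$ to $\lg(1/|A|)$ and is followed by $M$ steps with $D(p\|r)=O(1)$. Outside epochs numbered $0$, we have $D(p\|r)=O(q^{-2})$. By (4), every source satisfies
$$\mathrm E[l(s^T)]\le H_T+O(T/q^2)+O(n).\tag{6}$$

### 4.4 Number of states

The *layout* of epoch $k$ is $(g_k,B_k,\Delta_{k-1},\Delta_{k-2})$, expressed in the coordinates in which $I_k=[0,1)$. The pieces can be far apart compared with their lengths, so we must show that their addresses are cheap to store.

**Lemma 3.** *Over all sources and all times, at most $2^{O(n^{2/3}\lg n)}$ layouts occur.*

*Proof.* Put $\tau=\lceil n^{1/3}\rceil$. Lemma 2 gives
$$|\Delta_i|<g_j\qquad\text{whenever } j\le i+2\tau.\tag{7}$$
Every piece of $B_{j+1}$ lies in a piece of $B_j$ or in $\Delta_{j-2}$. By (7), it follows that each of $P_{j-4},\dots,P_j$ lies in a piece of $B_{j-4}$. When $j<4$, we read $B_{j-4}$ and $A_{j-4}$ as $B_0$ and $A_0$.

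Call $F_j=(\Delta_{j-4},\dots,\Delta_j)$ a *frame*, and call the $n^{O(1)}$ endpoints of its atoms its *ends*. If $B_j$ has junctions, each of its pieces has an endpoint that is an atom endpoint of $\Delta_{j^*}$ or $\Delta_{j^*-2}$. Fix a power of two $\Lambda=n^{O(1)}$ with $2|A_{j-4}|\le\Lambda g_j$ for all $j$. We need two facts.

*(i) For $j_0=k$ or $j_0=k^*$, every point of $\bar A_k$ is within $\Lambda g_k$ of an end of $F_{j_0}$.*

If $B_k$ has no junction, or if $k^*\ge k-2$, take $j_0=k$. Otherwise $B_{k-2}$ also has junctions of epoch $k^*$, and it contains $\Delta_{k-1}\cup\Delta_{k-2}$. In that case take $j_0=k^*$.

*(ii) Either $F_j$ has diameter at most $\Lambda g_j$, or $B_{j-4}$ has junctions of an epoch $j'\le j-\tau$ and every point of $F_j$ is within $\Lambda g_j$ of an end of $F_{j'}$.*

Since $F_j$ lies in $B_{j-4}$, the only case to check is that $B_{j-4}$ has junctions of an epoch $j'>j-\tau$. By (7), the pieces inside $\Delta_{j'-2}$ are then too short to contain any of $P_{j-4},\dots,P_j$. So $F_j$ lies in the at most two pieces that abut $\Delta_{j'}$. Its diameter is at most $|B_{j-4}|+|\Delta_{j'}|\le\Lambda g_j$.

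Starting from $j_0$, apply (ii) repeatedly. This gives $j_0>j_1>\dots>j_z$, with gaps at least $\tau$, such that $F_{j_z}$ has diameter at most $\Lambda g_{j_z}$. Let $i$ be the last clean epoch. The lists $B_{i-4},\dots,B_i$ have no junctions, and all junctions of later lists were created in epochs at least $i$. Hence $j_z\ge i$. Since $k-i<k_{\max}$, we get $z=O(n^{2/3})$.

The scales $g_j$ at least halve in every epoch. Therefore these frames and $\bar A_k$ together have diameter at most $5\Lambda g_{j_z}$. They lie in an interval $[\xi-\Gamma,\xi+\Gamma)$ with $\Gamma=8\Lambda g_{j_z}$ and $\xi\in\Gamma\mathbb Z$. We describe everything relative to this interval.

- Each scale $g_j$ involved equals $\Gamma$ times a power of two whose exponent is $O(nM)$ in absolute value. It takes $O(\lg n)$ bits.
- The left endpoints of the five intervals of $F_{j_z}$ are multiples of $g_{j_z}$. So this frame takes $O(\lg n)$ bits.
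- Given $F_{j_{a+1}}$, each left endpoint in $F_{j_a}$ is a multiple of $g_{j_a}$ within $\Lambda g_{j_a}$ of a known end. So $F_{j_a}$ takes $O(\lg n)$ bits.
- By (i), $O(\lg n)$ bits likewise specify $\Delta_{k-1}$ and $\Delta_{k-2}$. The same number specifies the grid interval containing any one of the $O(M)$ endpoints in $B_k$.
- Each endpoint in $B_k$ is a mark, an atom endpoint, or an endpoint of $A_0$. It thus has the form $ag_j+d2^{-w}g_j$ with $j\le k$, where $d$ belongs to a fixed set of size $2^{O(n^{2/3})}$. Its position within its grid interval is determined by $d$ and $\min\{w,\lg(g_j/g_k)\}$, and takes $O(n^{2/3})$ bits.

It remains to specify $I_k$. If $\bar A_k$ lies in one half of $[\xi-\Gamma,\xi+\Gamma)$, then $I_k$ is already determined. Otherwise $\xi$ is the midpoint of $I_k$, and only its length is needed. If $i>0$, then $\bar A_i\subset B_{i-4}$ lies in a grid interval of epoch $i-5$. If $i=0$, then $I_i=A_0$. In both cases
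$$|I_k|\le|I_i|\le n^{O(1)}g_i\le2^{O(nM)}\Gamma,$$
so the length takes $O(\lg n)$ bits. The total is $O(n^{2/3}\lg n)$ bits. ∎

In addition to the layout, the encoder stores:

- the names of the at most $M$ atoms inserted in step d;
- the symbols of the present and previous epochs;
- two bounded counters for the restart rule;
- the two ends of the current list;
- the remaining atoms of each opened block of $\Delta_{k-1}$ and $\Delta_k$.

Since $|I_k|>g_k$, the grid and the marks are determined in the coordinates of $I_k$. These data and the input pair therefore determine the output and the next state.

The first four items take $O(n^{2/3})$ bits. For each $1\le j\le M$, at most one block was opened $j$ steps ago, and its remaining atoms take $nh(m^{-j})+O(\lg n)$ bits. Each older block takes $O(\lg n)$ bits. Consequently,
$$\lg K\le\kappa_m\gamma n+O(n^{2/3}\lg n).$$
By (6), a value $n=L/\gamma+O(1)$ gives redundancy at most $R$. This proves (2).

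**Remark.** The decoder can be made almost as small as the encoder. It reads bits only until their dyadic interval lies in a single piece or atom. The parent of this dyadic interval then contains an endpoint of that piece or atom. So the bits read ahead can be stored in $O(\lg n)$ additional bits.

## 5 Lower bounds on the number of states

### 5.1 Average code length of a general encoder

In this subsection the alphabet is any finite set, and $\mathcal Q$ is a finite set of positive distributions on it. Consider a forward encoder that is lossless and has redundancy at most $R>0$ on the sources with all $p_v\in\mathcal Q$. We use only inputs from $\mathcal Q$ and discard unreachable states.

Let $\Omega_x$ be the set of pairs $(T,z)$, $T\ge0$, such that some $T$ inputs produce the output $z$ from state $x$, including the terminal word. Give $(T,z)$ the mass $2^{-RT-|z|}$, and let $\mu_x$ be the total mass of $\Omega_x$. For a fixed encoder $|z|=O(T+1)$, so $0<\mu_x<\infty$. Define
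$$r_{x,p}(s)=2^{-R-|b(x,p,s)|}\,\frac{\mu_{f(x,p,s)}}{\mu_x}.\tag{8}$$
This is the relative mass in $\Omega_x$ of the subset
$$\{(T+1,\ b(x,p,s)z):(T,z)\in\Omega_{f(x,p,s)}\}.\tag{9}$$

**Lemma 4.** *For fixed $x$ and $p$, the sets (9) are disjoint, so that $\sum_sr_{x,p}(s)\le1$. Moreover, draw all $p_v$ independently and uniformly from $\mathcal Q$. For every $d\ge1$, there is a starting state $x_0$ from which*
$$\mathrm E\sum_{t=1}^dD(p_t\|r_{x_{t-1},p_t})\le2dR.\tag{10}$$

*Proof.* Suppose that the sets for $s\ne s'$ intersect. Then there are two input sequences of equal length that have the same codeword, agree until they reach $x$, and continue with $(p,s)$ and $(p,s')$. Their later distributions belong to different nodes of $\mathcal S^*$. Hence one source generates both, which contradicts losslessness.

Now start from the initial state. The factors $\mu_x$ in (8) telescope, and so
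$$\mathrm E\sum_{t=1}^TD(p_t\|r_{x_{t-1},p_t})=\mathrm E[l(s^T)-H_T]+RT+O(1)\le2RT+o(T),$$
where the error terms depend on the encoder. Divide time into blocks of length $d$. Given the past, the distributions used in the next block are again independent and uniform. Each block therefore contributes at least the minimum over $x_0$ of the left side of (10). Let $T\to\infty$. ∎

### 5.2 Backward encoders

Consider a lossless backward encoder with $K$ states and redundancy at most $R$. Put $j=\lceil\log_m(4K)\rceil$, and fix $0<\varepsilon\le1$ with $2^{-\varepsilon}/m\ge\rho$. Let the encoder receive independent symbols whose distributions, in its own order of reading, repeat the cycle
$$p^{(i)}(s)\propto2^{\varepsilon sm^{-i}},\qquad i=1,\dots,j.$$
Regard one cycle as a single symbol $v\in\mathcal S^j$ with distribution $\bar p$. The order is irrelevant for this i.i.d. source, so Lemma 4 applies with $\mathcal Q=\{\bar p\}$, $d=1$, and redundancy $jR$. It gives $r$ with $D(\bar p\|r)\le2jR$. By (8), the numbers $\lg r(v)$ take at most $K$ values modulo 1.

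The numbers $\lg\bar p(v)$ are at least $\varepsilon m^{-j}$ apart modulo 1, and $\bar p(v)\le2m^{-j}$. Hence $|\lg(r(v)/\bar p(v))|\ge\varepsilon m^{-j}/2$ except for at most $K$ words, whose total probability is at most $1/2$. With $y_v=\ln(r(v)/\bar p(v))$, we obtain
$$2jR\ln2\ge\sum_v\bar p(v)(e^{y_v}-1-y_v)=\Omega(K^{-2}).$$
This proves the lower bound in (1).

### 5.3 An entropy inequality for nested partitions

In this subsection entropies are in nats. With $\kappa$ as in the Theorem, put
$$\varphi(a)=-a\ln a,\qquad\psi(a)=\varphi(1-a),\qquad G=\varphi+\psi-\kappa\varphi.$$

**Lemma 5.** *There is a convex function $U$ on $[0,1]$ with $U(0)=U(1)=0$ such that $W=G+U$ satisfies*
$$\sum_{s\in\mathcal S}W(a_s)\ge m\,U\Big(\sum_sa_s\Big)\qquad\text{for } a_s\ge0,\ \sum_sa_s\le1.\tag{11}$$

*Proof.* Write $a_s=\sigma\beta_s$, where $0\le\sigma\le1$ and $\beta$ is a distribution.

For $m=2$, take $U=-\varphi/2$, so that $W=\psi-\varphi$. Since $\psi$ is concave and $\psi(0)=0$,
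$$\varphi(a_0)+\varphi(a_1)-\varphi(\sigma)=\sigma\psi(\beta_0)+\sigma\psi(\beta_1)\le\psi(a_0)+\psi(a_1).$$
This is (11).

For $m\ge3$, take
$$W(a)=\sum_{j\ge0}G(am^{-j}),\qquad U(a)=W(a/m).$$
The definition of $\kappa_m$ gives $U(1)=0$, and hence $W(0)=W(1/m)=W(1)=0$. Put $\lambda=(\kappa-1)m/(m-1)$. From $\psi(a)=a-\sum_{k\ge2}a^k/(k(k-1))$, we have
$$W(a)=\lambda a\ln a+c_1a-\sum_{k\ge2}c_ka^k$$
with $c_k>0$ for $k\ge2$. The difference of the two sides of (11), divided by $\sigma$, is
$$\lambda\sum_s\beta_s\ln(m\beta_s)-\sum_{k\ge2}c_k\sigma^{k-1}\Big(\sum_s\beta_s^k-m^{1-k}\Big).$$
This is nonincreasing in $\sigma$. So (11) reduces to $\sum_sW(\beta_s)\ge0$.

Next,
$$W''(a)=\frac\lambda a-\frac1{1-a}-S(a),\qquad S(a)=\sum_{j\ge1}\frac{m^{-2j}}{1-am^{-j}}.$$
The function $aW''(a)$ decreases strictly from $\lambda$ to $-\infty$. Thus $W$ is strictly convex up to some point $a_*$ and strictly concave after it. At a minimizer of $\sum_sW(\beta_s)$, at most one coordinate exceeds $a_*$, and all coordinates not exceeding $a_*$ are equal. It therefore suffices to prove
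$$F(a):=W(a)+(m-1)W(b)\ge0,\qquad b=\frac{1-a}{m-1},\quad\frac1m\le a\le1.$$

We have $F(1/m)=F'(1/m)=F(1)=0$ and
$$a(1-a)F''(a)=\lambda-\frac{(m-1)a}{m-2+a}-a(1-a)V(a),\qquad V(a)=S(a)+\frac{S(b)}{m-1}.\tag{12}$$
Since $S$ is increasing and convex and $a\ge b$, we have $V'\ge0$. Also,
$$V\le\Big(\frac m{m-1}\Big)^2\frac1{m^2-1}\le\frac9{32}.$$
So the derivative of $a(1-a)V(a)$ is at least $-9/32$. The derivative of $(m-1)a/(m-2+a)$ is at least $(m-2)/(m-1)\ge1/2$. Hence $a(1-a)F''(a)$ is strictly decreasing on $[1/m,1)$.

If $F''(1/m)\le0$, then $F$ would be strictly concave and $F(1)<0$, which is false. Thus $F$ is first convex and then concave, and its boundary values imply $F\ge0$. Finally, $F''(1/m)=\frac m{m-1}W''(1/m)>0$ shows that $a_*>1/m$. So $U$ is convex. ∎

**Lemma 6.** *Give the elements of a finite set $Z$ random labels in $\mathcal S^d$, with any joint distribution. Let $Z_v$ be the set of elements whose label begins with $v$, and let $J_j$ be the joint entropy of $(Z_v)_{|v|=j}$. Then*
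$$\sum_{j=1}^dm^{-j}\sum_{|v|=j}H(Z_v)\ge\kappa\sum_{j=1}^dm^{-j}J_j.\tag{13}$$

*Proof.* Order $Z$. For $|v|=j$, let $\pi_{z,v}$ be the conditional probability of $z\in Z_v$ given the first $j$ letters of the labels of all earlier elements. By the chain rule, and because conditioning reduces entropy,
$$J_j=\sum_z\sum_{|v|=j}\mathrm E\,\varphi(\pi_{z,v}),\qquad H(Z_v)\ge\sum_z\mathrm E\,(\varphi+\psi)(\pi_{z,v}).$$
Put $G_j=\sum_z\sum_{|v|=j}\mathrm E\,G(\pi_{z,v})$, and define $U_j$ in the same way from $U$. Then
$$\sum_{|v|=j}H(Z_v)-\kappa J_j\ge G_j.$$

The variable $\pi_{z,v}$ is a conditional expectation of $\sum_s\pi_{z,vs}$. Hence (11) and Jensen's inequality give $G_{j+1}+U_{j+1}\ge mU_j$. Since $U_0=0$ and $U\le0$, summation yields
$$\sum_{j=1}^dm^{-j}G_j\ge U_0-m^{-d}U_d\ge0.\qquad∎$$

### 5.4 Forward encoders

Consider a lossless forward encoder with $K$ states and redundancy at most $R$. We may assume $K\le1/R$, since otherwise (3) holds. Put
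$$d=\lceil\sqrt L\rceil,\qquad\eta=8dR\rho^{-d},\qquad\delta=6(2/\rho)^d\sqrt\eta.$$
Choose $\mathcal Q\subset\mathcal P$ with $|\mathcal Q|\ge(c/\delta)^{m-1}$, for a constant $c>0$, whose elements are more than $\delta$ apart in maximum norm.

Let $x_0$ be the state given by Lemma 4, and normalize the mass on $\Omega_{x_0}$ to a probability measure $\mu$. For a source and a word $v$ with $|v|\le d$, let $x_v$ and $b_v$ be the state and the output after encoding $v$ from $x_0$. Define
$$A_v=\{(T+|v|,\ b_vz):(T,z)\in\Omega_{x_v}\},\qquad r_v=r_{x_v,p_v}.$$
The sets $A_{vs}$ are disjoint subsets of $A_v$, and $\mu(A_{vs})=r_v(s)\mu(A_v)$.

**A. The divisions are accurate.** Call a source *good* if $D(p_v\|r_v)\le\eta$ for all $|v|<d$. Every such word has probability at least $\rho^d$. By (10) and Markov's inequality, a random source is good with probability at least $3/4$.

Write $\bar r=\sum_sr_v(s)$, so that $D(p_v\|r_v)=D(p_v\|r_v/\bar r)+\lg(1/\bar r)$. For a good source, this identity and Pinsker's inequality give
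$$1-\bar r\le\eta,\qquad|r_v(s)-p_v(s)|\le2\sqrt\eta.\tag{14}$$
For small $R$, it follows that $\mu(A_v)\ge(\rho/2)^d$. Also, the sets $A_v$ with $|v|=d$ cover all but mass $d\eta$.

**B. Few sets occur.** Let $\mathcal F$ be the family of all $A_v$, $|v|\le d$, over all good sources. Fix $|v|$ and $x_v$. The bounds $(\rho/2)^d\le\mu(A_v)\le1$ leave $O(d)$ values for $|b_v|$. Different words $b_v$ of one length give disjoint sets, so at most $(2/\rho)^d$ of them occur. Therefore
$$|\mathcal F|\le K2^{O(d)}.\tag{15}$$

**C. Sampling makes the partitions exact.** Draw $n_0=\lfloor1/(4d\eta)\rfloor$ independent points from $\mu$. For a good source, all of them lie in $\bigcup_{|v|=d}A_v$ with probability at least $3/4$.

Call the sample *separating* if it meets the symmetric difference of every two members of $\mathcal F$ whose measures differ by at least $\sqrt\eta$. It fails to be separating with probability at most $|\mathcal F|^2e^{-n_0\sqrt\eta}$. This tends to zero, because $n_0\sqrt\eta=R^{-1/2+o(1)}$.

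We can thus fix a separating sample $Z$ such that at least half of the families $(p_v)_{|v|<d}$ are good and satisfy $Z\subset\bigcup_{|v|=d}A_v$. Choose one of these families uniformly at random, and put $Z_v=Z\cap A_v$. This is a random labelling as in Lemma 6. In bits, $H(Z_v)\le\lg|\mathcal F|$.

**D. The partitions determine the distributions.** Suppose that two of these families give the same $(Z_v)_{|v|=j}$. They then give the same $Z_v$ for all $|v|\le j$. Since $Z$ is separating, their values of $\mu(A_v)$ differ by less than $\sqrt\eta$.

For $|v|<j$, their values of $r_v(s)=\mu(A_{vs})/\mu(A_v)$ therefore differ by at most $2(2/\rho)^d\sqrt\eta$. By (14), their distributions $p_v$ differ by at most $\delta$, and so they are equal.

There are $(m^j-1)/(m-1)$ words with $|v|<j$. Every value of $(Z_v)_{|v|=j}$ consequently has probability at most $2|\mathcal Q|^{-(m^j-1)/(m-1)}$. In bits,
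$$J_j\ge(m^j-1)\lg(c/\delta)-1.$$
Substituting into (13), we obtain
$$d\lg|\mathcal F|\ge\kappa\big((d-1)\lg(c/\delta)-1\big).$$
Since $\lg(c/\delta)=L-O(d)$, inequality (15) gives
$$\lg K\ge\kappa L-O(d+L/d)=\kappa L-O(\sqrt L).$$
This proves (3) and completes the proof of the Theorem. ∎

## 6 Conclusions

We evaluated the number of states needed for adaptive entropy coding in both orders, for a fixed alphabet and probabilities bounded away from zero. The exponent of tANS is optimal in backward order, and no forward encoder attains it. For $m\ge3$, forward order multiplies the number of state bits by exactly $\kappa_m$ in the limit of small redundancy. This factor is strictly smaller than the factor 2 of arithmetic coding.

For $m=2$, the exact factor remains open between $3/2$ and $\kappa_2$, because the monotonicity argument for (12) uses $m\ge3$. The forward lower bound relies on the freedom to change the distribution at every symbol, and it does not apply to an encoder designed for a single source. Finally, the code of Section 4 is economical only in its number of states, since each step searches for a suitable subset sum. It would be interesting to know whether an exponent below that of arithmetic coding can be attained with a few arithmetic operations per symbol.
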